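\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\sto}{\mathrm{sto}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\mw}{\mathrm{mw}}
\newcommand{\avg}{\operatorname{avg}}

\title{Optimal Rates and Error Recovery for Socially Intelligent Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a repeated game is socially intelligent if it has low regret against every partner and cooperates efficiently with its own kind. Loftin, \c{C}elikok and Oliehoek constructed such agents, with error of order $T^{-1/2}$ after $T$ stages, for a stochastic and an adversarial notion of regret. We strengthen both results. For stochastic regret we reduce the error to $O(((\ln^4N+\ln(1/\delta))/T)^{2/3})$, where $N$ is the number of actions and $\delta$ the failure probability, and we prove that the dependence on $T$ and $\delta$ is optimal. For adversarial regret we give an agent that is within an additive $O(N)$ of the minimax regret of each game. In self-play it loses only $O(C)$ further payoff when an unknown number $C$ of actions are altered. This recovery guarantee holds in all generic games, and in every game we characterize the payoffs for which recovery is possible.
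\end{abstract}

\section{Introduction}

An agent that meets unfamiliar partners has to protect itself against those that will not cooperate, without giving up the gains available from those that will. Loftin, \c{C}elikok and Oliehoek~\cite{source} formalize this for repeated bimatrix games. They call an agent \emph{socially intelligent} (SI) if, with probability $1-\delta$, its average regret against any partner is at most $\epsilon$, and its self-play payoffs are within $\epsilon$ of a Pareto optimal Nash equilibrium. Their main result constructs SI agents with
\begin{align}
\epsilon T&=2\sqrt{2T\ln(4/\delta)}+1, \label{eq:oldsto}\\
\epsilon T&=\sqrt{2T\ln(2/\delta)}+\sqrt{(T/2)\ln N}+\sqrt{(T/2)\ln(1/\delta)}+1 \label{eq:oldadv}
\end{align}
for stochastic and adversarial regret respectively.\footnote{In \cite{source} the third term of \eqref{eq:oldadv} is added to $\epsilon$ rather than to $\epsilon T$. We compare with the intended, stronger bound.} The later extension to private types~\cite{private} keeps the rate $T^{-1/2}$. These agents can be made to abandon their convention permanently by altering $O(\sqrt T)$ actions, and \cite{source} asks how robust cooperation can be to such perturbations.

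In Section~\ref{sec:sto} we show that the correct rate for stochastic social intelligence is $(\ln(1/\delta)/T)^{2/3}$. The upper bound depends only polylogarithmically on $N$, and the lower bound holds in a $2\times2$ game. In Section~\ref{sec:adv} we replace the first term of \eqref{eq:oldadv} by one that is bounded in $T$, and the second by the minimax regret of the game. The same agent tolerates any $o(T)$ adversarial perturbations whenever a simple condition on dominant actions holds, and no agent can robustly attain payoffs that this condition excludes. All of our compatibility guarantees hold for both players with probability one.

\section{Preliminaries}

Two players, each with $N\ge2$ actions, play a matrix game for $T$ stages and observe each other's actions. As in~\cite{source}, the game is determined by a type $\theta\in\Theta$ known to both, and an \emph{agent} specifies a behavioral strategy for each type and each player. Our constructions work type by type, so we suppress $\theta$.

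We write $G_i(a,b)\in[0,1]$ for the payoff of player $i$ when it plays $a$ and its partner $-i$ plays $b$, and extend $G_i$ bilinearly. For a joint action $z$ we write $G_i(z)=G_i(z^i,z^{-i})$. When $i$ is fixed, $a_t$, $s_t$ and $b_t$ denote its action, its mixed strategy and its partner's action at stage $t$. The history of the first $t$ stages is $h_t$, and $p_i(h_t)$ is the average payoff of $i$. Throughout, $L=\ln(1/\delta)$.

We use the following form of Freedman's inequality~\cite{freedman}. Let $X_t$ be adapted, let $\lambda>0$ satisfy $\lambda|X_t|\le1$, and let $\E_t$ denote expectation given the past. For any $\Lambda>0$, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:mart}
\sum_{t\le n}X_t\le\sum_{t\le n}\E_tX_t+\lambda\sum_{t\le n}\E_tX_t^2+\frac{\Lambda}{\lambda}\qquad\text{for all }n.
\end{equation}
This follows from $e^x\le1+x+x^2$ for $x\le1$ and the maximal inequality for nonnegative supermartingales.

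\section{Consistency and Compatibility}

\subsection{Consistent Agents}

Let $\Phi_t=\max_a\sum_{r\le t}G_i(a,b_r)$, and call the actions attaining $\Phi_{t-1}$ the \emph{leaders} at stage $t$. Fictitious play $x^{\fp}_t$ is the uniform distribution on the leaders. The \emph{external} and \emph{stochastic} regrets are
\[
R^{\ext}_i(h_n)=\Phi_n-\sum_{t\le n}G_i(a_t,b_t),\qquad
R^{\sto}_i(h_n)=\sum_{t\le n}\big\{G_i(x^{\fp}_t,b_t)-G_i(a_t,b_t)\big\}.
\]
Replacing $a_t$ by $s_t$ in the first formula defines $\bar R^{\ext}_i$. The two regrets differ by the regret of fictitious play itself:
\begin{equation}\label{eq:beta}
R^{\sto}_i(h_n)=R^{\ext}_i(h_n)-\sum_{t\le n}\beta_t,\qquad
\beta_t=\Phi_t-\Phi_{t-1}-G_i(x^{\fp}_t,b_t)\in[0,1].
\end{equation}

\begin{definition}[Consistency~\cite{source}]
An agent is adversarially (respectively, stochastically) $(\delta,\epsilon,T)$-\emph{consistent} if, for each type, player $i$ and partner, $R^{\ext}_i(h_T)$ (respectively, $R^{\sto}_i(h_T)$) is at most $\epsilon T$ with probability at least $1-\delta$.
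\end{definition}

A \emph{rule} maps $b_1,\dots,b_{t-1}$ to a mixed strategy. The \emph{minimax regret} $\rho_i$ is the least number such that some rule has $\bar R^{\ext}_i(h_T)\le\rho_i$ on every sequence. Multiplicative weights has regret at most $\sqrt{(T/2)\ln N}$ on all sequences of length at most $T$ \cite[Theorem~2.2]{cbl}, so $\rho_i\le\sqrt{(T/2)\ln N}$. No agent has worst-case expected regret below $\rho_i$, because its expected play against fixed sequences defines a rule.

A minimax rule also has regret at most $\rho_i$ on every prefix. Indeed, the best action $a$ of a prefix is a best response to the empirical distribution of that prefix. For each mixed strategy $x$ there is therefore a $b$ with $G_i(a,b)\ge G_i(x,b)$, and so the prefix can be extended to length $T$ without lowering its regret.

\subsection{Compatible Agents}

A Nash equilibrium is \emph{Pareto optimal} (a PONE) if no Nash equilibrium pays both players strictly more.

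\begin{definition}[Compatibility~\cite{source}]
Two agents are $(\delta,\epsilon,T)$-\emph{compatible} if, for each type, with probability at least $1-\delta$ their play satisfies $p_i(h_T)\ge v_i-\epsilon$ for some PONE payoff profile $v$ and some $i$.
\end{definition}

We will obtain this inequality surely, for any prescribed PONE, and for both players as required in~\cite{private}. Several results apply more generally to a \emph{coarse correlated equilibrium} (CCE). This is a distribution $\mu$ on joint actions whose payoffs $p_i(\mu)=\E_\mu G_i(z)$ satisfy $p_i(\mu)\ge\E_\mu G_i(a,z^{-i})$ for all $i$ and $a$.

\section{Socially Intelligent Agents}

\begin{definition}[\cite{source}]
An agent is adversarially or stochastically $(\delta,\epsilon,T)$-\emph{socially intelligent} if it is $(\delta,\epsilon,T)$-consistent in that sense and $(\delta,\epsilon,T)$-compatible with itself.
\end{definition}

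Following Monnot and Piliouras~\cite{monnot}, our agents cooperate along a deterministic schedule, so that any deviation is seen at once. The first lemma, proved in Appendix~\ref{app:simple}, obtains schedules from standard rounding and approachability~\cite{blackwell} arguments.

\begin{lemma}\label{lem:simple}
Let $\mu$ be a CCE with payoffs $v$.
\begin{enumerate}
\item[(a)] There is a sequence $z_1,z_2,\dots$ in the support of $\mu$ such that, on each prefix of length $n$, each player $i$ has external regret at most $4N+6$ and total payoff at least $nv_i-(4N+6)$.
\item[(b)] Suppose arbitrary mixed strategies $x^1_k,x^2_k$ are revealed before each $z_k$ is chosen. Then $z_k$ can be chosen in the support of $\mu$ so that, for all $n$ and $i$, both $\sum_{k\le n}\{G_i(x^i_k,z^{-i}_k)-G_i(z_k)\}$ and $\sum_{k\le n}\{v_i-G_i(z_k)\}$ are at most $\sqrt{5n/2}$.
\end{enumerate}
\end{lemma}

When $N\ge\sqrt T$, neither part improves on the order $\sqrt T$. The next lemma does, and it is our main technical result.

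\begin{lemma}\label{lem:path}
There is an absolute constant $c$ with the following property. Let $K=cT^{1/3}\ln^{8/3}(NT)$. For every Nash equilibrium with payoffs $v$ there is a history $h_T$ such that, for all $n\le T$ and both $i$,
\[
R^{\sto}_i(h_n)\le K\qquad\text{and}\qquad np_i(h_n)\ge nv_i-K .
\]
\end{lemma}

The proof, in Appendix~\ref{app:path}, samples from the equilibrium with a bias against the current leader, while holding the players' payoffs in place. Under this bias, external regret can grow large only if fictitious play incurs at least as much regret, and the two cancel in~\eqref{eq:beta}.

\subsection{Stochastic Social Intelligence}\label{sec:sto}

Falling back to fictitious play is not enough to beat $\sqrt T$. Its stochastic regret is zero in expectation, but a partner that keeps creating ties makes the realized regret a random walk. Such ties also make $\sum\beta_t$ large, however, so a small weight on a no-regret learner earns enough to cover the fluctuations.

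Fix a PONE with payoffs $v$, and let
\[
K_*=\min\{4N+6,\ cT^{1/3}\ln^{8/3}(NT)\}.
\]
By \eqref{eq:beta} and Lemmas~\ref{lem:simple}(a) and~\ref{lem:path}, some schedule satisfies the conclusion of Lemma~\ref{lem:path} with $K_*$ in place of $K$. With $\alpha=(L/T)^{1/3}$, the \emph{hedged fallback agent} acts as follows:
\begin{enumerate}
\item Follow the schedule until the partner first departs from it.
\item Afterwards play $(1-\alpha)x^{\fp}_t+\alpha x^{\mw}_t$, where $x^{\mw}_t$ is multiplicative weights started after the departure.
\end{enumerate}

\begin{theorem}\label{thm:sto}
Let $0<\delta<1$ and $T\ge L$. The hedged fallback agent is stochastically $(\delta,\epsilon,T)$-SI for
\[
\epsilon=3\Big(\frac LT\Big)^{2/3}+\frac{K_*+1+\frac18\ln N}{T}
=O\bigg(\Big(\frac{\ln^4N+\ln(1/\delta)}{T}\Big)^{2/3}\bigg).
\]
In self-play, $p_i(h_T)\ge v_i-K_*/T$ surely for both players.
\end{theorem}

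\begin{proof}
In self-play the schedule is followed to the end, which gives the last claim. Against any partner the regret is at most $K_*$ if there is no departure, and at most $K_*+1$ through the stage $\tau$ of the first departure. Condition on $h_\tau$, and let all sums below run over $t>\tau$.

Put $X_t=G_i(x^{\fp}_t,b_t)-G_i(a_t,b_t)$, and let $\E_t$ condition on the past and on $b_t$. For each leader $a$, the number $\Phi_t-\Phi_{t-1}-G_i(a,b_t)$ lies in $[0,1]$, and its mean under $x^{\fp}_t$ is $\beta_t$. The variance of $G_i(a,b_t)$ under $x^{\fp}_t$ is therefore at most $\beta_t$, so $\E_tX_t^2\le\beta_t+\alpha$. Since $\Phi_T-\Phi_\tau\le\max_a\sum G_i(a,b_t)$, we also have
\[
\sum\E_tX_t=\alpha\Big(\Phi_T-\Phi_\tau-\sum\beta_t-\sum G_i(x^{\mw}_t,b_t)\Big)
\le\alpha\sqrt{(T/2)\ln N}-\alpha\sum\beta_t .
\]
Apply \eqref{eq:mart} with $\lambda=\alpha$ and $\Lambda=L$. The $\beta_t$ cancel, and with probability at least $1-\delta$,
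\[
\sum X_t\le\alpha\sqrt{(T/2)\ln N}+\alpha^2T+L/\alpha\le3T^{1/3}L^{2/3}+\tfrac18\ln N .
\]
The last step uses $xy\le x^2+y^2/4$ with $x=\alpha\sqrt T$. Finally, $K_*=O(T^{1/3}\ln^{8/3}N)$: use the first term of the minimum if $N\le T^{1/3}$, and $\ln(NT)\le4\ln N$ otherwise.
\end{proof}

For extremely large $N$, one may instead use Lemma~\ref{lem:simple}(b) with $x^i_k$ equal to fictitious play, and fall back to fictitious play. The Azuma--Hoeffding inequality then gives $\epsilon T=\sqrt{5T/2}+1+\sqrt{TL/2}$, which is still below~\eqref{eq:oldsto}.

The dependence on $T$ and $\delta$ in Theorem~\ref{thm:sto} is optimal, even for agents that need not be compatible.

\begin{theorem}\label{thm:stolower}
There is a $2\times2$ game in which, for $\delta\le1/4$ and $T\ge32L$, every stochastically $(\delta,\epsilon,T)$-consistent agent has
$\epsilon\ge\frac18(L/T)^{2/3}-\frac{3}{2T}$.
\end{theorem}

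\begin{proof}
Let the actions be $\pm1$ and let $G_1(a,b)=(1+ab)/2$. Put $\gamma=(4L/T)^{1/3}\le1/2$ and $k=L/(5\gamma)\ge\frac18T^{1/3}L^{2/3}$. We may assume $k>3/2$. Write $S_t=\sum_{r\le t}b_r$ and $R_t=R^{\sto}_1(h_t)$.

Call stage $t$ a \emph{tie} if $S_{t-1}=0$, and let $V_t$ count the ties up to stage $t$. Consider the partner that plays uniformly at ties, and otherwise plays $\operatorname{sgn}S_{t-1}$ with probability $(1-\gamma)/2$. At a tie, $R_t$ moves by $\pm1/2$ with equal probabilities. At any other stage it stays fixed if the agent plays the leader, and otherwise moves by $\pm1$ with probabilities $(1\mp\gamma)/2$. Let $e^\lambda=(1+\gamma)/(1-\gamma)$, so that $\cosh(\lambda/2)=(1-\gamma^2)^{-1/2}$ and $\lambda\le2.2\gamma$. For every agent,
\[
Z_t=e^{\lambda R_t}(1-\gamma^2)^{V_t/2}
\]
is then a martingale.

We have $0\le|S_T|=V_T-\gamma(T-V_T)+M_T$, where $M$ is a martingale whose increments have conditional range at most $2$. Hence $V_T\ge\frac23(\gamma T-M_T)$, and Hoeffding's lemma gives
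\[
\E(1-\gamma^2)^{V_T/2}\le\E e^{-\gamma^2(\gamma T-M_T)/3}\le e^{-\gamma^3T/3+\gamma^4T/18}\le e^{-\gamma^3T/4}=\delta .
\]
Let $\tau$ be the first stage with $R_\tau\ge k-1$. By optional stopping, $1=\E Z_{\tau\wedge T}\le e^{\lambda k}(\Pr[\tau\le T]+\delta)$. Since $e^{-\lambda k}\ge\delta^{0.44}>2\delta$, we obtain $\Pr[\tau\le T]>\delta$.

Now modify the partner so that after stage $\tau$ it always plays $\operatorname{sgn}S_\tau$, or $+1$ if $S_\tau=0$. Fictitious play then earns $1$ at every later stage, except for at most one tie. So $R_T\ge k-3/2$ with probability greater than $\delta$.
\end{proof}

Theorem~\ref{thm:stolower} uses the uniform tie-breaking in the definition of~\cite{source}. If the benchmark broke ties deterministically, Lemma~\ref{lem:simple}(a) followed by fictitious play would give $\epsilon=(4N+7)/T$.

\subsection{Adversarial Social Intelligence}\label{sec:adv}

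We treat adversarial regret in a more general model. Each player draws an \emph{intended} action from its mixed strategy, and a \emph{perturbation} may then replace it. The replacement may depend on the whole past and on that intended action, but given the past, the two players' draws and replacements are independent. The \emph{executed} actions are seen by both players, form the history, and determine payoffs. Let $C_i$ be the number of stages at which the action of player $i$ is changed. Agents know no bound on $C_i$. The model of~\cite{source} is the case $C_1=C_2=0$.

A consistent agent cannot simply forgive errors, because a hostile partner can imitate them. Our agent is compensated for them instead: the player that erred plays predictably for a while, and the other profits by best responding. The rate of compensation is the one-stage minimax regret of Savage~\cite{savage},
\[
\sigma_i=\min_{x}\max_b\big\{\max_aG_i(a,b)-G_i(x,b)\big\},
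\]
where $x$ ranges over mixed strategies. Call an action \emph{dominant} if it is a best response to every $b$. Then $\sigma_i=0$ exactly when player $i$ has a dominant action.

Given a CCE $\mu$, call a player \emph{immune} if it uses only dominant actions under $\mu$. Let $\sigma(\mu)$ be the least $\sigma_i$ among players that are not immune, or $1$ if both are immune. Thus $\sigma(\mu)>0$ if and only if every player that has a dominant action uses only dominant actions under $\mu$. If best responses to pure actions are unique, as they are in generic games, this holds for every CCE.

Let $D=\min\{4N+6,\sqrt{5T/2}\}$. The agent uses the part of Lemma~\ref{lem:simple} that attains this minimum to propose joint actions $z_t$. A stage is \emph{kept} if a proposal is made and executed, and the schedule advances only at kept stages. Each player has a \emph{reference strategy} $x^i_t$, given by its minimax rule. With part (a), this rule is run on the partner's actions at the earlier stages that were not kept. With part (b), it is run on all earlier stages, and its output is supplied to the lemma.

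Each player also has a \emph{trust level} $w_i$, initially $1$. All of these quantities are functions of the public history. The \emph{repair agent} acts as follows, breaking ties in a fixed order:
\begin{enumerate}
\item If $w_1=w_2=1$, both players are instructed to play the proposal $z_t$.
\item Otherwise the stage is a \emph{repair for} the first player $i$ with $w_i<1$. Its partner is instructed to play the action $b^*$ that maximizes $\max_aG_i(a,b)-G_i(x^i_t,b)$. Player $i$ receives no instruction. It plays a best response $a^*$ to $b^*$ with probability $w_i$, and otherwise samples from $x^i_t$.
\item An instructed player \emph{misses} if its executed action differs from its instruction. When player $-i$ misses, $w_i$ is halved, unless $i$ is immune. After a repair for $i$ with no miss, $w_i$ becomes $\min\{1,(1+\sigma_i/2)w_i\}$.
\end{enumerate}
The agent always intends to obey its instructions. Below, $C/\sigma$ means $0$ if $C=0$, and $\infty$ if $C>0=\sigma$.

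\begin{theorem}\label{thm:adv}
Let $\mu$ be any CCE, with payoffs $v$ and $\sigma=\sigma(\mu)$. Under any perturbations, the repair agent has the following properties.
\begin{enumerate}
\item[(i)] Against every partner, $\bar R^{\ext}_i(h_T)\le\rho_i+D+2+4C_i/\sigma$ surely. With probability at least $1-\delta$,
\[
R^{\ext}_i(h_T)\le\rho_i+\sqrt{TL/2}+D+2+5C_i/\sigma .
\]
\item[(ii)] In self-play, $Tp_i(h_T)\ge Tv_i-D-4(C_1+C_2)/\sigma$ surely for both players.
\end{enumerate}
In particular, if $\mu$ is a PONE for each type, then for every type space and every $\delta$ the agent is adversarially $(\delta,\epsilon,T)$-SI with $\epsilon T=\sup_{\theta,i}\rho_i+\sqrt{TL/2}+D+2$.
\end{theorem}

The bound in (i) involves only the errors of player $i$ itself. Its partner may deviate or be perturbed arbitrarily often.

\begin{proof}
\emph{Charge} a stage to $i$ if $i$ misses in it or if it is a repair for $-i$. Suppose that $i$ follows the agent. Then $i$ misses at most $C_i$ times, so $w_{-i}$ is halved at most $C_i$ times. We claim that at most $4C_i/\sigma$ stages are charged to $i$.

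The claim is clear if $C_i=0$, if $\sigma=0$, or if $-i$ is immune. Otherwise let $k=\lceil2/\sigma\rceil$, so that $(1+\sigma_{-i}/2)^k\ge2$. Consider the number of repairs without a miss that are needed to return $w_{-i}$ to $1$. A halving raises this number by at most $k$, and each such repair lowers it by one. At most $(1+k)C_i\le4C_i/\sigma$ stages are therefore charged to $i$, as claimed.

Every stage that is not kept is charged to some player. Lemma~\ref{lem:simple} bounds the total payoff deficit on the kept stages by $D$, which proves (ii).

For (i), let $q_t=G_i(x^i_t,b_t)-G_i(s_t,b_t)\le1$. We have
\begin{equation}\label{eq:split}
\bar R^{\ext}_i(h_T)\le\rho_i+D+\sum_{t\text{ not kept}}q_t .
\end{equation}
With Lemma~\ref{lem:simple}(a), this follows by bounding the regret separately on the kept stages and on the rest. With Lemma~\ref{lem:simple}(b), the regret is at most $\rho_i+\sum_tq_t$, and the kept stages contribute at most $D$ to this sum.

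Let $w$ and $w'$ be the values of $w_i$ before and after stage $t$. If the stage is kept or charged to $i$, then $w'\le w$. At every other stage $q_t\le2(w-w')$, as the following cases show.
\begin{itemize}
\item The partner misses a proposal. If $i$ is immune then $q_t\le0$ and $w'=w$. Otherwise $q_t\le1=2(w-w')$.
\item The partner misses in a repair for $i$. Then $q_t=w\{G_i(x^i_t,b_t)-G_i(a^*,b_t)\}\le w=2(w-w')$.
\item The partner plays $b^*$ in a repair for $i$. Then $q_t\le-w\sigma_i\le2(w-w')$.
\end{itemize}
Summed over all stages, the terms $2(w-w')$ telescope to at most $2$. The sum in \eqref{eq:split} is thus at most $2+4C_i/\sigma$, which gives the first bound. Passing from mixed strategies to intended actions costs at most $\sqrt{TL/2}$ with probability $1-\delta$, by Azuma--Hoeffding. Passing to executed actions costs at most $C_i\le C_i/\sigma$.
\end{proof}

Without perturbations, the worst-case expected regret of this agent is within $4N+8$ of the best possible in each game, whether or not cooperation is required.

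We next show that the condition $\sigma(\mu)>0$ is exact. Call a payoff profile $v$ \emph{robustly attainable} if there are agents, one for each $T$, with two properties. First, when its own actions are unperturbed, the agent has expected external regret at most $o(T)$, uniformly over partners. Second, in self-play under any perturbations with $\E[C_1+C_2]=o(T)$, both players have $\E R^{\ext}_i(h_T)\le o(T)$ and $\E p_i(h_T)\ge v_i-o(1)$.

\begin{theorem}\label{thm:char}
In every game, $v$ is robustly attainable if and only if $v\le p(\mu)$ for some CCE $\mu$ with $\sigma(\mu)>0$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:adv}. Conversely, let $v$ be robustly attainable. Under any perturbations with $\E[C_1+C_2]=o(T)$, every limit point $\mu$ of the expected empirical distributions of self-play is a CCE with $p(\mu)\ge v$. This settles the case in which neither player has a dominant action.

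Suppose that player $i$ has a dominant action. Its regret is then the sum of the nonnegative terms $\max_aG_i(a,b_t)-G_i(a_t,b_t)$. Let $r_T=o(T)$, with $1\le r_T\le T$, bound its expected regret when unperturbed. Leave $i$ unperturbed, and replace each action of $-i$ by a uniformly random one with probability $\gamma=\sqrt{r_T/T}=o(1)$. There is a $g>0$ such that each action that is not dominant loses at least $g$ against some $b$. Player $i$ therefore uses such actions at most $Nr_T/(g\gamma)=o(T)$ times in expectation. We obtain a CCE $\mu^i$ with $p(\mu^i)\ge v$ under which $i$ is immune. This settles the case in which only one player has a dominant action.

If both have one, let $z^i$ maximize $\max_bG_{-i}(b,a)$ over the dominant actions $a$ of player $i$. Since $z^{-i}$ is dominant,
\[
G_{-i}(z)=\max_bG_{-i}(b,z^i)\ge p_{-i}(\mu^i)\ge v_{-i}
\]
for both $i$. The point mass at $z$ is a Nash equilibrium with $\sigma=1$ that pays at least $v$.
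\end{proof}

\section{Discussion}

Three games with actions $A$ and $B$ show what limits recovery. In each, $r$ bounds the expected external regret of an unperturbed agent against any partner.

\emph{The loss $C/\sigma$ cannot be improved in general.} Let $G_1(A,A)=1$, $G_1(A,B)=0$ and $G_1(B,\cdot)=1-d$, with $0<d\le1/2$. Let player 2 receive $1$ at $(A,A)$ and $0$ elsewhere. The PONE $(A,A)$ has $\sigma=d(1-d)$. Replace each of the first $m$ actions of player 2 by $B$ with probability $2d$. Each use of $A$ in these stages costs player 1 at least $d$ in expectation, relative to $B$. A partner that behaved in this way and then always played $B$ would make that loss permanent. Hence player 1 uses $A$ at most $r/d$ times in these stages, in expectation. For $2r/d\le m\le T$, the expected deficit of player 2 is at least $m/2\ge\E C_2/(8\sigma)$.

\emph{When $\sigma=0$, slight noise ends cooperation with high probability.} Take the symmetric game with $G_i(A,A)=G_i(B,A)=1$, $G_i(A,B)=0$ and $G_i(B,B)=1/2$, in which $(A,A)$ is a PONE. Replace each action of the partner by $B$ independently with probability $\gamma$. Every replacement that meets a play of $A$ adds $1/2$ to the regret, which never decreases. Let $n=\lceil4\epsilon T/\gamma\rceil$. By a Chernoff bound applied to the first $n$ plays of $A$, an adversarially $(\delta,\epsilon,T)$-consistent agent plays $A$ fewer than $n$ times with probability at least $1-\delta-e^{-\epsilon T/2}$. This is a failure bound of the kind requested in~\cite{source}.

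\emph{Agents must be able to see their own errors.} Let both players receive $1$ at $(A,A)$, $1/2$ at $(B,B)$ and $0$ elsewhere. Suppose each sees only its own intended actions and its partner's executed actions, and replace every $A$ by $B$. Each agent then faces a partner that always plays $B$, so it intends $A$ at most $2r$ times in expectation. Thus $4r$ expected changes hold both payoffs at $1/2$.

\section{Related Work}

The model and the fallback construction are due to~\cite{source}, which builds on the criteria of Powers and Shoham~\cite{powers}. Following a deterministic schedule until the first deviation is a known way to implement a CCE with no-regret learners~\cite{monnot,paradox}. The unperturbed case of Theorem~\ref{thm:adv} is a quantitative form of that idea. What is new here is the rate in Theorems~\ref{thm:sto} and~\ref{thm:stolower}, Lemma~\ref{lem:path}, and the recovery results. Fictitious play and multiplicative weights were combined in~\cite{flipflop} to match the regret of each up to constant factors, whereas stochastic consistency is an additive comparison of realized payoffs.

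Uncoupled dynamics can achieve constant regret in self-play~\cite{constant}, or regret that degrades gracefully under corruption~\cite{corrupted}. Those guarantees do not select an efficient equilibrium. Shah and Marden~\cite{shah} show that completely uncoupled welfare maximization is fragile to one deviant player, while our agents know the game and observe actions. Making amends for one's own errors is the idea behind contrite tit-for-tat~\cite{wu}. Risking only what has already been gained comes from safe opponent exploitation~\cite{ganzfried} and its use for cooperation~\cite{roman}, where the benchmark is the security value. Our trust levels apply these two ideas to the payoff of a minimax learner.

\section{Conclusions}

Stochastic social intelligence is achievable at the rate $(\ln(1/\delta)/T)^{2/3}$ and no faster. Adversarial social intelligence costs an additive $O(N)$ over the minimax regret, and it survives sublinearly many errors for exactly the payoffs described in Theorem~\ref{thm:char}. We do not claim that the power of $\ln N$ in Theorem~\ref{thm:sto} is optimal, and we have proved that theorem only for unperturbed play. Recovery with private types, or with more than two players, remains open.

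\section*{Appendices}
\appendix

\section{Proof of Lemma~\ref{lem:simple}}\label{app:simple}

(a) Consider the distributions on the support of $\mu$ that satisfy the $2N$ CCE inequalities and pay each player at least $v_i$. They form a nonempty polytope, and a vertex $\nu$ of it has at most $2N+3$ atoms. At step $n$, play any joint action $z$ whose count so far is below $n\nu(z)$. One exists because the counts sum to $n-1$. After step $n$ every count is below $n\nu(z)+1$, and the counts sum to $n$. The count vector is therefore within $2(2N+3)$ of $n\nu$ in $\ell_1$. Both claims follow, since payoffs and payoff differences are at most $1$ in absolute value.

(b) Let $\xi_k(z)\in\mathbb R^4$ list the four summands, and let $X_n=\sum_{k\le n}\xi_k(z_k)$. Under $\mu$, the mean $\bar\xi_k$ is nonpositive and the four variances sum to at most $1+1+\frac14+\frac14$. Writing $X^+$ for the coordinatewise positive part,
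\[
\E_\mu|(X_{k-1}+\xi_k)^+|_2^2\le\E_\mu|X_{k-1}^++\xi_k-\bar\xi_k|_2^2\le|X^+_{k-1}|_2^2+5/2 .
\]
Choosing $z_k$ in the support to minimize $|X_k^+|_2$ gives $|X_n^+|_2^2\le5n/2$. \qed

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

Let $(y^1,y^2)$ be the equilibrium. For a large absolute constant $c_0$, put
\[
\Lambda=c_0\ln(NT),\qquad\eta=(\Lambda^4/T)^{1/3},\qquad W=\Lambda\sqrt{\eta T}+\Lambda^2 .
\]
If $\eta>1$ then $T<T^{1/3}\Lambda^{8/3}$ and any history will do, so assume $\eta\le1$.

We draw a random history and apply \eqref{eq:mart} to it $(NT)^{O(1)}$ times. For large $c_0$, all of these applications succeed together with positive probability, and we work on that event. All implied constants are absolute. We use two consequences of \eqref{eq:mart}:
\begin{itemize}
\item[(M1)] If $|X_t|=O(1)$ and the conditional variances surely sum to at most a fixed number $V$, then $|\sum(X_t-\E_tX_t)|=O(\sqrt{V\Lambda}+\Lambda)$.
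\item[(M2)] If $X_t\in[0,1]$, then each of $\sum X_t$ and $\sum\E_tX_t$ is at most twice the other plus $4\Lambda$.
\end{itemize}

\paragraph{Decomposing the payoffs.}
Fix a player $i$. Represent its partner's action as a function $b(\omega)$ with law $y^{-i}$ when $\omega$ is uniform on $[0,1]$. Integrals, masses $|E|$, inner products and the $L^2$ norm $\|\cdot\|$ refer to this uniform measure. Let
\[
f_a(\omega)=G_i(a,b(\omega))-v_i,\qquad\ell(\omega)=G_i(y^i,b(\omega))-v_i .
\]
Then $\int f_a\le0$ and $\int\ell=0$.

We partition $[0,1]$ into $O(\Lambda)$ \emph{cells}. Suppose that on the part not yet assigned, $\ell$ takes values in an interval of length $J$, where initially $J=1$. Consider the two subsets of that part on which $\ell$ lies in the lowest and in the highest third of the interval. Form a cell $E$ from the lighter subset and an equally heavy piece of the other, and put
\[
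\phi_E=(\ell-\avg_E\ell)\,1_E/J .
\]
The values of $\phi_E$ on the two halves of $E$ are at least $1/3$ apart, so $|\phi_E|\le1$ and $\|\phi_E\|^2\ge|E|/36$. On what remains, $\ell$ lies in an interval of length $2J/3$. Repeat until $J\le1/T$, and let the remainder be a last cell, which has no $\phi_E$. Discard null cells.

Call a cell \emph{heavy} if its mass is at least $\eta$, and let $\Omega$ be the union of the heavy cells. Its complement has mass $O(\eta\Lambda)$. Let $e^i$ be the vector of all functions $\phi_E$ and $\psi_E=1_E-(|E|/|\Omega|)1_\Omega$ with $E$ heavy. Then $|e^i(\omega)|_2^2\le3$. Every bounded function $f$ has a decomposition, linear in $f$,
\begin{equation}\label{eq:dec}
f=g_f+\zeta_f\cdot e^i+u_f .
\end{equation}
Here $g_f$ equals $\avg_\Omega f$ on $\Omega$ and $f$ elsewhere. The coefficient of $\psi_E$ is $\avg_Ef$, and that of $\phi_E$ is $\langle f,\phi_E\rangle/\|\phi_E\|^2$. Thus $u_f$ vanishes off $\Omega$, and on each heavy cell it is the residual of $f$ after orthogonal projection onto $1_E$ and, if present, $\phi_E$. (If no cell is heavy, then $g_f=f$.) These formulas give the following properties.
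\begin{itemize}
\item[(P1)] The functions $u_f$ and the entries of $e^i$ have mean zero. For all $f$ and $f'$, any two of $g_f$, $u_{f'}$ and the span of $e^i$ are orthogonal.
\item[(P2)] If $|f|\le1$, then the coefficients of $\psi_E$ and $\phi_E$ are at most $1$ and $6$ in absolute value. Hence $|\zeta_f|_1=O(\Lambda)$ and $|u_f|\le8$. Also $\|u_f\|\le1$, $|g_f|\le1$, and $g_f$ has variance $O(\eta\Lambda)$.
\item[(P3)] For all $f$ we have $|\zeta_f|_1\le37\eta^{-1}\int|f|$.
\item[(P4)] The residual $u_\ell$ vanishes outside the last cell, and $|u_\ell|\le1/T$.
\end{itemize}

\paragraph{The random history.}
Carry out this construction for both players, with variables $\omega^1$ and $\omega^2$. A point $(\omega^1,\omega^2)$ determines a joint action $z$. Let $H_i=G_i(z)-G_i(y^i,z^{-i})$. It integrates to zero in each variable separately, because every action in the support of $y^i$ earns $v_i$ against $y^{-i}$. Put
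\[
e=(e^1(\omega^1),e^2(\omega^2),H_1,H_2),\qquad\Sigma=\iint ee^\top,\qquad Y_t=\sum_{r\le t}e(\omega^1_r,\omega^2_r).
\]
Note that $|e|_2^2\le8$, and that $e$ takes $(NT)^{O(1)}$ values.

At stage $t$, choose for each player a leader $a$ with the largest value of $\int f_a$. Write $F^i_t=f_a$ and $u^i_t=u_{f_a}$. Let $\kappa=1/(c_1\Lambda)$ for a large absolute constant $c_1$, and draw $(\omega^1_t,\omega^2_t)$ from the density
\[
1-\tfrac1{64}u^1_t(\omega^1)-\tfrac1{64}u^2_t(\omega^2)-\kappa\,Y_{t-1}\cdot e(\omega^1,\omega^2).
\]
The last term is omitted if it exceeds $1/4$ in absolute value anywhere. It is a self-balancing feedback in the style of~\cite{als}. The density integrates to $1$ and lies in $[1/2,3/2]$.

From now on we fix $i$ and drop it from $\omega^i_t$, $F^i_t$ and $u^i_t$. By (P1) and the centering of $H_1$ and $H_2$,
\begin{equation}\label{eq:means}
\E_tg_f(\omega_t)=\int f,\qquad\E_tu_f(\omega_t)=-\tfrac1{64}\langle u_f,u_t\rangle .
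\end{equation}
Whenever the feedback term is present, we also have $\E_te=-\kappa\Sigma Y_{t-1}$.

\paragraph{Step 1: the payoffs stay near equilibrium.}
Let $\xi_t=e(\omega^1_t,\omega^2_t)-\E_te$ and $\tilde Y_t=\sum_{r\le t}(I-\kappa\Sigma)^{t-r}\xi_r$. Then $Y_t=\tilde Y_t$ as long as the feedback has not been omitted. Fix $t$ and a vector $q$ with $|q|_2\le3$. Since $0\preceq\kappa\Sigma\preceq I$, the terms of $q\cdot\tilde Y_t$ are $O(1)$, and their conditional variances sum to at most
\[
\tfrac32\sum_{k\ge0}q^\top(I-\kappa\Sigma)^{2k}\Sigma q\le\tfrac32|q|_2^2/\kappa .
\]
By (M1), $|q\cdot\tilde Y_t|=O(\sqrt{c_1}\,\Lambda)$, with an implied constant independent of $c_1$. We apply this for every $t$, with $q$ any coordinate vector or any value of $e$. For large $c_1$ the bound is below $1/(4\kappa)$. By induction the feedback is never omitted, and
\begin{equation}\label{eq:Y}
|Y_t|_\infty=O(\Lambda)\qquad\text{for all }t\le T .
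\end{equation}
The payoff of player $i$ at a stage is $v_i+H_i+\ell$. Decompose $\ell$ by \eqref{eq:dec}, and use (M1), \eqref{eq:means}, \eqref{eq:Y}, (P2) and (P4). This gives
\begin{equation}\label{eq:pay}
|np_i(h_n)-nv_i|=O(W)\qquad\text{for all }n\le T .
\end{equation}

\paragraph{Step 2: bounding the best action in hindsight.}
Let $\Psi_t=\Phi_t-tv_i=\max_a\sum_{r\le t}f_a(\omega_r)$. Fix $n\le T$ and put $Q=\sum_{t\le n}\|u_t\|^2$. The estimates just used, applied to each $f_a$ and each window $0\le s\le t\le T$, give
\[
\sum_{r=s+1}^tf_a(\omega_r)\le-\frac1{64}\sum_{r=s+1}^t\langle u_{f_a},u_r\rangle+O\Big(\|u_{f_a}\|\sqrt{(t-s)\Lambda}+W\Big).
\]
This holds for all $a$ at once, so we may take $f_a=F_{t+1}$, which we define for $t=T$ as well. The left side is then at least $\Psi_t-\Psi_s$. Average over $t=s,\dots,n$, and use the Cauchy--Schwarz inequality together with
\[
-\sum_{s<r<r'\le n+1}\langle u_r,u_{r'}\rangle\le\frac12\sum_{r=s+1}^{n+1}\|u_r\|^2\le\frac{n-s+1}{2}.
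\]
With $A_s$ denoting the mean of $\Psi_s,\dots,\Psi_n$, we obtain $A_s-\Psi_s\le O(\sqrt{\Lambda Q}+W)$ for every $s\le n$.

We now use the suffix-averaging argument of Shamir and Zhang~\cite{sz}. We have $A_{s+1}-A_s=(A_s-\Psi_s)/(n-s)$ for $s<n$, as well as $A_n=\Psi_n$ and $\Psi_0=0$. Summing the harmonic series yields
\begin{equation}\label{eq:Psi}
\Psi_n\le O\big(\Lambda^{3/2}\sqrt Q+\Lambda W\big).
\end{equation}

\paragraph{Step 3: changes of leader are costly for fictitious play.}
Let $\beta'_t=\Psi_t-\Psi_{t-1}-F_t(\omega_t)\in[0,1]$, and put $B=\sum_{t\le n}\beta_t$ and $B'=\sum_{t\le n}\beta'_t$. Given the past, view $\beta_t$ and $\beta'_t$ as functions of $\omega_t$. Since $F_t$ has the largest integral among the leaders, $\int\beta'_t\le\int\beta_t$. Both functions are nonnegative, so the density bounds give $\E_t\beta'_t\le3\E_t\beta_t$. By (M2), $B'=O(B+\Lambda)$.

After stage $t+1$, the leader chosen at stage $t$ has score $\Psi_{t-1}+F_t(\omega_t)+F_t(\omega_{t+1})$, and this is at most $\Psi_{t+1}$. Hence
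\[
(F_t-F_{t+1})^+(\omega_{t+1})\le\beta'_t+\beta'_{t+1}.
\]
The function $(F_t-F_{t+1})^+$ is determined before stage $t+1$ and takes values in $[0,1]$. By (M2) and the lower bound on the density, $\sum_{t<n}\int(F_t-F_{t+1})^+=O(B'+\Lambda)$. Since $|x|=2x^+-x$ and the signed integrals telescope,
\begin{equation}\label{eq:tv}
\sum_{t<n}\int|F_{t+1}-F_t|=O(B+\Lambda).
\end{equation}

\paragraph{Step 4: bounding $Q$ by the regret of fictitious play.}
Split $\Psi_n-B'=\sum_{t\le n}F_t(\omega_t)$ into three parts by \eqref{eq:dec}. The first part is at most $O(W)$, by \eqref{eq:means}, (P2) and (M1). For the second, let $Y^i_t$ be the block of $Y_t$ that corresponds to $e^i$. Summation by parts gives
\[
\sum_{t\le n}\zeta_{F_t}\cdot e^i(\omega_t)=\zeta_{F_n}\cdot Y^i_n-\sum_{t<n}\zeta_{F_{t+1}-F_t}\cdot Y^i_t
=O\Big(\frac\Lambda\eta(B+\Lambda)\Big),
\]
by \eqref{eq:Y}, (P2), (P3) and \eqref{eq:tv}. For the third, \eqref{eq:means} and \eqref{eq:mart} with $\lambda=1/192$ give $\sum_{t\le n}u_t(\omega_t)\le-Q/128+192\Lambda$. If $\Psi_n\ge0$, it follows that
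\begin{equation}\label{eq:Q}
Q=O\Big(W+\frac\Lambda\eta(B+\Lambda)\Big).
\end{equation}

\paragraph{Conclusion.}
If $\Psi_n\ge0$, substitute \eqref{eq:Q} into \eqref{eq:Psi}. Using $W\ge\Lambda$ and then $xy\le x^2+y^2/4$,
\[
\Psi_n\le O\Big(\Lambda W+\Lambda^2\sqrt{(B+\Lambda)/\eta}\Big)\le B+O(\Lambda W+\Lambda^4/\eta).
\]
If $\Psi_n<0$ the final bound is trivial. By \eqref{eq:beta} and \eqref{eq:pay},
\[
R^{\sto}_i(h_n)=\Psi_n-B-\big(np_i(h_n)-nv_i\big)\le O(\Lambda W+\Lambda^4/\eta)=O(T^{1/3}\Lambda^{8/3})
\]
for all $n\le T$ and both players. Together with \eqref{eq:pay}, this proves the lemma. \qed

\end{document}
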